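\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dA}{d_{\mathcal A}}
\newcommand{\dR}{d_{\mathcal R}}
\newcommand{\W}{\mathcal W}
\newcommand{\hW}{\widehat{\mathcal W}}

\title{A Short Analysis of the Anchor Estimator on Endogenous Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Wang, Bakhitov and Coey that their
anchor estimator of the total treatment effect on an endogenous graph is
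unbiased, consistent and asymptotically normal. Each summand of the estimator
is a product of three affine functions of the treatments, and all three
properties follow from multiplying out this product. The only limit theorem
used is the method of moments. The argument also gives more. With $n_a$
analysis units and maximum degrees $\dA$ and $\dR$, the variance bound improves
from $O(\dA^3\dR/n_a)$ to $O(\dA^2\dR/n_a)$, and the condition for normality
improves from $\dA^{10}\dR^4/n_a\to0$ to $\dA^2\dR^2/n_a\to0$. Both are sharp.
\end{abstract}

\section{Introduction}

\subsection{Background}
In a network experiment, the treatment may create or destroy the very edges
along which it acts. Estimators that regard the observed graph as fixed can
then be biased. \citet{wbc}, henceforth WBC, remove this bias by building an
instrument from ``anchor'' edges, which are known to survive treatment. Their
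main result, Theorems 1 and 2 of their paper, is that the resulting estimator
is unbiased, and is consistent and asymptotically normal on sparse graphs.

Their proof handles each property by a different method. Unbiasedness comes
from a covariance formula and a conditional decomposition, which together show
that two component estimators are uncorrelated. Consistency comes from
counting pairs of units with a common neighbor. Normality comes from a quoted
Wasserstein bound for dependency graphs \citep[Theorem 3.6]{ross}, which in
turn rests on estimates for the solution of Stein's equation and a
fourth-moment computation.

\subsection{Our Contributions}
We replace these arguments by one expansion, which writes the estimator as a
cubic polynomial in the centered treatments. Unbiasedness and the variance
bound then follow at once from orthogonality of the monomials. Normality takes
one short counting lemma, which we prove in full. There is no conditioning and
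no Stein equation, and no limit theorem for dependent variables is quoted.

The conclusions are stronger than those of WBC, and an example shows that
their dependence on the degrees cannot be improved. We also make explicit a
sign condition on the weights, which the original proof uses tacitly and
without which the original statement fails (Remark~\ref{rem:signs}).

\subsection{Related Work}
The model and the estimator are due to WBC. Their asymptotic analysis follows
that of \citet{harshaw} for fixed bipartite graphs. The same two degree
conditions appear in the recent work of \citet{kurennoy} on partial
assignment.

Our tools are classical. The expansion is the $p$-biased Fourier expansion
\citep[Chapter 8]{odonnell}. Polynomials in independent treatments have been
used to analyze network experiments by \citet{cortez} and bipartite
experiments by \citet{lu}. Normal approximation for such polynomials is well
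developed \citep{dejong,chatterjee,npr}, and we do not claim a new limit
theorem for them.

The closest argument is that of \citet{janson}, from whom we take the idea of
bounding a cumulant by listing a connected tuple so that each member is
adjacent to an earlier one. His normality criterion could be quoted in place
of the Wasserstein bound in WBC. That would cover
$\dA^4\dR^2=O(n_a^{1-\epsilon})$ and leave the rest of their proof unchanged.
We run the count over monomials instead of analysis units. The last monomial
of a tuple is then determined by the others, up to boundedly many choices,
and this is what gives the sharp condition.

\subsection{Outline of the Paper}
Section~\ref{sec:setup} recalls the model. Section~\ref{sec:main} derives the
factorization and states the theorems. Section~\ref{sec:examples} gives two
examples, Section~\ref{sec:uni} treats unipartite graphs, and
Section~\ref{sec:conclusion} offers closing comments. The proofs are in
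Appendix~\ref{sec:proofs}.

\section{Setup}
\label{sec:setup}
Outcomes are measured on a set $\mathcal A$ of $n_a$ analysis units.
Treatments $\mathbf T=(T_r)_{r\in\mathcal R}\in\{0,1\}^{\mathcal R}$ are
assigned to a finite set $\mathcal R$ of randomization units, and nothing else
is random. Each pair $(a,r)$ has an unknown edge function $E_{ar}$ with values
in $\{0,1\}$, and $e_{ar}=E_{ar}(\mathbf T)$ is observed. For known weights
$w_{ar}$ and unknown constants $\alpha_a,\beta_a$, the outcomes are
\[
y_a=\alpha_a+\beta_ax_a,\qquad x_a=\sum_rT_re_{ar}w_{ar}.
\]
Write $R_a=\{r\mid E_{ar}(\mathbf 1)=1\}$ for the neighborhood of $a$ under
full treatment. The maximum degrees are $\dA=\max_a|R_a|$ and
$\dR=\max_r|\{a\mid r\in R_a\}|$. The total treatment effect (TTE) compares
$\mathbf T=\mathbf 1$ with $\mathbf T=\mathbf 0$, and equals
\[
\mu=\frac1{n_a}\sum_a\beta_a\W_a,\qquad \W_a=\sum_{r\in R_a}w_{ar}.
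\]

\begin{defi}[WBC]
Edges are \emph{$r$-driven} if each $E_{ar}(\mathbf T)$ is a function of $T_r$
alone. A set $G\subset\mathcal A\times\mathcal R$ is an \emph{anchor subgraph}
if $E_{ar}\equiv1$ for every $(a,r)\in G$.
\end{defi}

Given a known anchor subgraph $G$, put $G_a=\{r\mid(a,r)\in G\}$ and
$c_{ar}=\mathbb I(r\in G_a)$. Note that $G_a\subset R_a$. Given instrument
weights $u_{ar}$, put $z_a=\sum_ru_{ar}T_r$ and $U_a=\sum_ru_{ar}w_{ar}$. The
\emph{anchor estimator}, denoted $\hat\mu^{u,c}$ by WBC, is
$\hat\mu=n_a^{-1}\sum_a\hat\mu_a$, where
\[
\hat\mu_a=y_aZ_a\hW_a,\qquad
Z_a=\frac{z_a-\E z_a}{\Cov(x_a,z_a)},\qquad
\hW_a=\sum_rw_{ar}\left(\frac{T_r(e_{ar}-c_{ar})}{p}+c_{ar}\right),
\]
and $p\in(0,1)$ is the treatment probability.

\section{The Anchor Estimator as a Cubic Polynomial}
\label{sec:main}

\subsection{Three Affine Factors}
Suppose that edges are $r$-driven, that the $T_r$ are independent
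Bernoulli$(p)$ variables, and that $u$ vanishes outside $G$. Let
\[
q=p(1-p),\qquad \xi_r=T_r-p,\qquad
\xi_I=\prod_{r\in I}\xi_r\quad(I\subset\mathcal R).
\]
By independence, $\E[\xi_I\xi_J]=q^{|I|}\,\mathbb I(I=J)$. The monomials
$\xi_I$ therefore form an orthogonal basis for the functions of $\mathbf T$.

The realized edges enter $x_a$ and $\hW_a$ only through $T_re_{ar}$, which
equals $T_r\,\mathbb I(r\in R_a)$ because edges are $r$-driven. Thus
$x_a=\sum_{r\in R_a}w_{ar}T_r$ and $\Cov(x_a,z_a)=qU_a$, and the three factors
of $\hat\mu_a$ are affine:
\begin{equation}
y_a=\E y_a+\beta_a\sum_{r\in R_a}w_{ar}\xi_r,\qquad
Z_a=\frac1{qU_a}\sum_{r\in G_a}u_{ar}\xi_r,\qquad
\hW_a=\W_a+\frac1p\sum_{r\in R_a\setminus G_a}w_{ar}\xi_r.
\label{eq:factors}
\end{equation}

\subsection{Proof Strategy}
The last two sums in \eqref{eq:factors} run over disjoint sets, and this gives
unbiasedness. The error $n_a(\hat\mu-\mu)$ is then a cubic polynomial with no
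constant term. The monomials containing any given $\xi_r$ have absolute
coefficients summing to at most some $L=O(\dA\dR)$. In particular, every
coefficient is at most $L$, which bounds the variance $\sigma^2$. The same
quantity bounds the $m$th cumulant by a constant times $L^{m-2}\sigma^2$, so
the error is asymptotically normal as soon as $L/\sigma\to0$.

\subsection{Unbiasedness, Consistency and Normality}
The first theorem is Theorem 1 of WBC. Assumption (d) says only that the
estimator is defined. It stands in for their nonvanishing conditions on $u$
and $w$, which are imposed for that purpose.

\begin{theorem}
\label{thm:unbiased}
Let $G$ be an anchor subgraph. Assume that (a) edges are $r$-driven; (b) the
$T_r$ are independent Bernoulli$(p)$ variables; (c) $u$ vanishes outside $G$;
and (d) $U_a\ne0$ for all $a$. Then $\E\hat\mu=\mu$.
\end{theorem}

The second theorem concerns a sequence of experiments with $n_a\to\infty$.
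Assumption (a) caps the exposure weights, (b) keeps the instrument from being
too weak, and (c) caps the outcomes.

\begin{theorem}
\label{thm:normal}
In addition to the hypotheses of Theorem~\ref{thm:unbiased}, assume for all
$a$ that (a) $\sum_{r\in R_a}|w_{ar}|\le W_h$;
(b) $|U_a|\ge W_l\sum_r|u_{ar}|/|R_a|$; and (c) $|y_a|\le M$ under every
assignment. Here $p$, $1-p$, $W_l$, $W_h$ and $M$ stay between two positive
constants. Then
\begin{enumerate}
\item $\Var(\hat\mu)=O(\dA^2\dR/n_a)$, so $\hat\mu$ is consistent when
$\dA^2\dR/n_a\to0$;
\item if $\liminf n_a\Var(\hat\mu)>0$ and $\dA^2\dR^2/n_a\to0$, then
$(\hat\mu-\mu)/\sqrt{\Var(\hat\mu)}\overset{d}{\to}\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

Theorem 2 of WBC has $\dA^3\dR$ in the first claim and $\dA^{10}\dR^4$ in the
second. Since $\dA,\dR\ge1$, our conclusions imply theirs. The hypotheses
compare as follows.

\begin{remark}
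\label{rem:signs}
WBC assume that $u_{ar}\ge0$ and that $W_l/|R_a|\le|w_{ar}|\le W_h/|R_a|$ for
$r\in R_a$. This gives (a). It also gives (b) if, for each $a$, the weights
$w_{ar}$ with $u_{ar}\ne0$ share a sign. Their statement omits this proviso,
but their text describes the instrument as positively correlated with $x_a$,
and the proof of their Lemma 3 uses exactly inequality (b).
Example~\ref{ex:signs} shows that both of their conclusions can fail without
it. For arbitrary signs, our proof applies without (b) once $\dA$ is replaced
by $\max_a\sum_r|u_{ar}|/|U_a|$ in both claims.
\end{remark}

\section{Examples}
\label{sec:examples}
In both examples the graph is fixed, every edge is an anchor, $p=1/2$ and
$y_a\equiv1$. Then $\mu=0$ and $\hat\mu_a=2\W_a\sum_ru_{ar}\varepsilon_r/U_a$,
where the $\varepsilon_r=2\xi_r$ are independent uniform signs. The first
example shows that both parts of Theorem~\ref{thm:normal} are sharp.

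\begin{example}
\label{ex:sharp}
A $(k,d)$-block is a complete bipartite graph on $k$ analysis units and $d$
randomization units, with $w_{ar}=1/d$, and with $u_{ar}=\mathbb I(r=r_0)$ for
one unit $r_0$ of the block. It satisfies our hypotheses and those of WBC with
$W_l=W_h=M=1$, and it contributes $2kd\,\varepsilon_{r_0}$ to $n_a\hat\mu$. A
disjoint union of $n_a/k$ such blocks has $\Var(\hat\mu)=4\dA^2\dR/n_a$.

Now let $n_a=k^2d^2\to\infty$, and take one $(k,d)$-block together with
$n_a-k$ blocks of type $(1,1)$. Then $\dA^2\dR^2/n_a=1$ and
$n_a\Var(\hat\mu)\to8$. The standardized estimator converges in distribution
to $(\varepsilon+N)/\sqrt2$, where $\varepsilon$ is a uniform sign and $N$ is
an independent standard normal. This limit has variance $1$ and fourth moment
$5/2$, so it is not normal.
\end{example}

The second example shows why cancellation in $U_a$ must be excluded.

\begin{example}
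\label{ex:signs}
Give each analysis unit two randomization units of its own, with exposure
weights $(1,-1/2)$ and instrument weights $(1+\delta_a,2)$. Then $\W_a=1/2$
and $U_a=\delta_a$. Take $\delta_a=1/n_a$ for one unit, whose neighbors we
label $1$ and $2$, and take $\delta_a=1$ for the rest. The hypotheses printed
in WBC hold with $W_l=1$, $W_h=2$, $\dA=2$ and $\dR=1$. Yet
$\hat\mu\to\varepsilon_1+2\varepsilon_2$ in mean square, so $\hat\mu$ is
neither consistent nor asymptotically normal.
\end{example}

\section{Unipartite Graphs}
\label{sec:uni}
When $\mathcal A=\mathcal R$, WBC allow a direct effect,
$y_a=\alpha_a+\beta_ax_a+\gamma_aT_a$. The TTE becomes
$\mu_{uni}=n_a^{-1}\sum_a(\beta_a\W_a+\gamma_a)$, and their estimator can be
written as $\hat\mu_{uni}=n_a^{-1}\sum_a(\hat\mu_a+y_a\xi_a/q)$. This is again
a cubic polynomial, so their two corollaries improve in the same way.

\begin{corollary}
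\label{cor:uni}
In the unipartite model with $w_{aa}=u_{aa}=0$ for all $a$,
Theorems~\ref{thm:unbiased} and~\ref{thm:normal} hold with $\hat\mu_{uni}$ and
$\mu_{uni}$ in place of $\hat\mu$ and $\mu$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}
With $r$-driven edges, the anchor estimator is a cubic polynomial in
independent treatments, and its mean, variance and limit law can be read from
the coefficients. Our argument does not supply the finite-sample Wasserstein
bound that the proof of WBC produces along the way, and it does not address
variance estimation. The explicit coefficients may be a useful starting point
for the latter problem.

\begin{thebibliography}{99}

\bibitem[Chatterjee(2008)]{chatterjee}
S.~Chatterjee. A new method of normal approximation.
\emph{Annals of Probability}, 36(4):1584--1610, 2008.

\bibitem[Cortez-Rodriguez et~al.(2023)]{cortez}
M.~Cortez-Rodriguez, M.~Eichhorn, and C.~L. Yu. Exploiting neighborhood
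interference with low-order interactions under unit randomized design.
\emph{Journal of Causal Inference}, 11(1), 2023.

\bibitem[de~Jong(1990)]{dejong}
P.~de~Jong. A central limit theorem for generalized multilinear forms.
\emph{Journal of Multivariate Analysis}, 34(2):275--289, 1990.

\bibitem[Harshaw et~al.(2023)]{harshaw}
C.~Harshaw, F.~S\"avje, D.~Eisenstat, V.~Mirrokni, and J.~Pouget-Abadie.
Design and analysis of bipartite experiments under a linear exposure-response
model. \emph{Electronic Journal of Statistics}, 17(1):464--518, 2023.

\bibitem[Janson(1988)]{janson}
S.~Janson. Normal convergence by higher semiinvariants with applications to
sums of dependent random variables and random graphs.
\emph{Annals of Probability}, 16(1):305--312, 1988.

\bibitem[Janson et~al.(2000)]{jlr}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.

\bibitem[Kurennoy(2026)]{kurennoy}
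A.~Kurennoy. EARL: Exposure- and allocation-reweighted linear estimator for
bipartite experiments with partial assignment. arXiv:2609.31022, 2026.

\bibitem[Lu et~al.(2025)]{lu}
S.~Lu, L.~Shi, Y.~Fang, W.~Zhang, and P.~Ding. Design-based causal inference
in bipartite experiments. Preprint, 2025.

\bibitem[Nourdin et~al.(2010)]{npr}
I.~Nourdin, G.~Peccati, and G.~Reinert. Invariance principles for homogeneous
sums: Universality of Gaussian Wiener chaos.
\emph{Annals of Probability}, 38(5):1947--1985, 2010.

\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University
Press, 2014.

\bibitem[Ross(2011)]{ross}
N.~Ross. Fundamentals of Stein's method.
\emph{Probability Surveys}, 8:210--293, 2011.

\bibitem[Wang et~al.(2026)]{wbc}
W.~Wang, E.~Bakhitov, and D.~Coey. Experimentation on endogenous graphs.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence},
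40(31):26498--26507, 2026. We follow the numbering of the extended version,
arXiv:2410.09267.

\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
By \eqref{eq:factors}, $Z_a(\hW_a-\W_a)$ is a combination of monomials
$\xi_r\xi_s$ with $r\ne s$, so it is orthogonal to the affine function $y_a$.
Hence
\[
\E\hat\mu_a=\W_a\,\E[y_aZ_a]
=\W_a\beta_a\,\frac{q\sum_{r\in G_a}w_{ar}u_{ar}}{qU_a}=\W_a\beta_a,
\]
and the average of the right side over $a$ is $\mu$.
\end{proof}

We recall the textbook facts about cumulants that we need
\citep[Section 6.1]{jlr}. The joint cumulant of bounded random variables
$X_1,\dots,X_m$ is
\begin{equation}
\kappa(X_1,\dots,X_m)
=\frac{\partial^m\log\E e^{\sum_jt_jX_j}}{\partial t_1\cdots\partial t_m}
\bigg|_{t=0}
=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}\E\prod_{j\in J}X_j,
\label{eq:cumulant}
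\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,m\}$. It is symmetric and
multilinear. It vanishes if the variables split into two nonempty groups that
are independent of each other, because the logarithm then splits into a sum.
Write $\kappa_m(X)=\kappa(X,\dots,X)$. The method of moments says that a
sequence of variables with mean $0$ and variance $1$ converges in distribution
to $\mathcal N(0,1)$ if $\kappa_m\to0$ for each fixed $m\ge3$.

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
For $f=\sum_If_I\xi_I$, let $\|f\|=\sum_I|f_I|$. We have
$\xi_r^2=q+(1-2p)\xi_r$ and $q+|1-2p|\le1$. So $\xi_I\xi_J$ is a combination
of monomials $\xi_K$ with $K\subset I\cup J$, and $\|\xi_I\xi_J\|\le1$. It
follows that $\|fg\|\le\|f\|\,\|g\|$.

An affine function $f$ has $\|f\|=|\E f|+\max f-\min f$. This fact,
\eqref{eq:factors} and assumptions (a)--(c) give
\[
\|\hat\mu_a\|\le\|y_a\|\,\|Z_a\|\,\|\hW_a\|
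\le3M\cdot\frac{\dA}{qW_l}\cdot\frac{2W_h}{p}=:B=O(\dA).
\]
Every monomial $\xi_I$ of $\hat\mu_a$ has $|I|\le3$ and $I\subset R_a$, and
each $r$ lies in at most $\dR$ of the sets $R_a$. By
Theorem~\ref{thm:unbiased}, $S=n_a(\hat\mu-\mu)$ has no constant term.
Therefore
\[
S=\sum_{1\le|I|\le3}b_I\xi_I,\qquad\sum_I|b_I|\le n_aB,\qquad
\max_r\sum_{I\ni r}|b_I|\le L:=\dR B.
\]
By orthogonality,
\[
\sigma^2:=\Var(S)=\sum_Iq^{|I|}b_I^2\le L\sum_I|b_I|\le n_a\dR B^2.
\]
Dividing by $n_a^2$ gives the variance bound, and Chebyshev's inequality gives
consistency.

Under the hypotheses of the second claim, $L^2/\sigma^2=O(\dA^2\dR^2/n_a)\to0$.
Since $\sum_Ib_I^2\le q^{-3}\sigma^2$, Lemma~\ref{lem:count} below gives
$|\kappa_m(S/\sigma)|\le C_mq^{-3}(L/\sigma)^{m-2}\to0$ for each $m\ge3$. By
the method of moments, $S/\sigma\overset{d}{\to}\mathcal N(0,1)$.
\end{proof}

\begin{lemma}
\label{lem:count}
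Let $S=\sum_{1\le|I|\le3}b_I\xi_I$, where $\sum_{I\ni r}|b_I|\le L$ for every
$r$. For each $m\ge3$ there is a constant $C_m$, depending only on $m$, such
that $|\kappa_m(S)|\le C_mL^{m-2}\sum_Ib_I^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
By multilinearity,
\[
\kappa_m(S)=\sum_{I_1,\dots,I_m}b_{I_1}\cdots b_{I_m}\,
\kappa(\xi_{I_1},\dots,\xi_{I_m}).
\]
Since $|\xi_I|\le1$, formula \eqref{eq:cumulant} bounds each joint cumulant by
a constant $K_m$ depending only on $m$. We claim that every tuple with a
nonzero joint cumulant can be reordered so that
\begin{equation}
I_j\text{ meets }I_1\cup\dots\cup I_{j-1}\ \ (1<j<m),\qquad
I_m\subset I_1\cup\dots\cup I_{m-1},\qquad |b_{I_m}|\le|b_{I_1}|.
\label{eq:order}
\end{equation}
Start from a member with the largest $|b_I|$, and keep appending a remaining
member that meets one already listed. This never gets stuck, since otherwise
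the listed monomials would be independent of the remaining ones. If some
$r\in I_m$ belonged to no other member, every term of the sum in
\eqref{eq:cumulant} would contain the factor $\E\xi_r=0$. This proves the
claim.

Now sum $|b_{I_1}\cdots b_{I_m}|$ over the tuples satisfying \eqref{eq:order},
from the last set to the first. Each union in \eqref{eq:order} has at most
$3m$ elements. So there are at most $2^{3m}$ choices of $I_m$, which together
contribute a factor of at most $2^{3m}|b_{I_1}|$. Each of $I_{m-1},\dots,I_2$
in turn contributes a factor of at most $3mL$. Allowing for the $m!$
reorderings, we obtain
\[
|\kappa_m(S)|\le K_m\,m!\,2^{3m}(3mL)^{m-2}\sum_{I_1}b_{I_1}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uni}]
In \eqref{eq:factors}, $y_a$ gains the term $\gamma_a\xi_a$ and remains
affine. Since $u_{aa}=0$, the proof of Theorem~\ref{thm:unbiased} still gives
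$\E\hat\mu_a=\W_a\beta_a$. Since $w_{aa}=0$, we have
$\E[y_a\xi_a/q]=\gamma_a$. Thus $\hat\mu_{uni}$ is unbiased. Under the
hypotheses of Theorem~\ref{thm:normal}, its $a$th summand has degree at most
three, has norm at most $B+3M/q=O(\dA)$, and involves only the variables
indexed by $R_a\cup\{a\}$. The proof of that theorem therefore applies with
$B+3M/q$ in place of $B$ and $\dR+1\le2\dR$ in place of $\dR$.
\end{proof}

\end{document}
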